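# A MAXIMUM PRINCIPLE FOR BILEVEL OPTIMAL CONTROL WITH SUBANALYTIC NON-CONVEX QUASI-VARIATIONAL INEQUALITIES ALONG THE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bilevel optimal control problem whose follower solves a non-convex quasi-variational inequality at every instant and feeds the response back into the dynamics. The follower's data are only assumed subanalytic, for instance polynomial, so responses may jump, bifurcate, fail to be Lipschitz, or form continua. We first show that every set-valued map with a bounded subanalytic graph is transported at bounded speed by Lipschitz vector fields that span the tangent spaces of a finite stratification. We then prove a nondegenerate maximum principle with a bounded adjoint and no restriction on the switching times. It assumes a bounded optimal response, compact convex velocity sets for the leader, a non-glancing condition along the strata, and transversality of the state and terminal constraints to them. Under the corresponding conditions, it also covers bounded, compact- and convex-valued subanalytic differential inclusions with no continuity in the state. Two polynomial examples show that the adjoint can have infinite variation, that the gap penalty can fail to be exact, and that the non-glancing condition cannot be removed.

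**Mathematics Subject Classification.** 49K15, 49K21, 90C33, 32B20.

**Keywords.** Bilevel optimal control, quasi-variational inequalities, Pontryagin optimality conditions, Lipschitz stratifications.

## 1. INTRODUCTION

In bilevel optimal control, a leader steers a dynamical system while anticipating the response of a follower [16]. When the follower's problem is non-convex, the response is typically a discontinuous, multivalued function of the state. If it is consulted only at the final time, it produces an irregular endpoint constraint. If it is consulted at every instant, it makes the dynamics themselves irregular. This paper treats the second situation.

For the first situation, Benita, Dempe and Mehlitz [4] derived Pontryagin conditions in the presence of pure state constraints. El Idrissi, Lafhim, Kalmoun and Ouakrim [12] allowed the follower to solve a non-convex quasi-variational inequality (QVI). They penalize the value function constraint, assuming a constraint qualification, inner semicontinuity, and partial calmness in the sense of [21].

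A follower who acts at every instant is a mixed constraint. The conditions of Clarke and de Pinho [8], and of Guo and Ye [13] for equilibrium constraints, rest on qualifications that make the admissible controls pseudo-Lipschitz in the state. So does the theory of differential inclusions in [7]. This excludes the jumps and folds of a non-convex follower. Conditions for nonregular mixed constraints [9] have adjoints of bounded variation, but they can be satisfied by every feasible process [3].

Jumps are allowed in hybrid maximum principles such as [1, 14]. These require smooth interfaces, dynamics that are smooth up to the interfaces, and locally finitely many switchings. The Hamilton–Jacobi theory of stratified problems [2, 6] admits discontinuities of any codimension, but it assumes that the dynamics are regular along a given stratification.

We know of no nondegenerate maximum principle for a follower that is merely described by polynomials. With $x_e:=x(T_e)$, we consider

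$$
\left\{\begin{array}{ll}
\min\limits_{x,u,y}\ f(x_e)&\\
\text{subject to }\ \dot x(t)=\phi(t,x(t),u(t),y(t))&\text{a.e. }t\in[T_b,T_e]\\
\qquad x(T_b)=x_b,\quad x_e\in C&\\
\qquad g(t,x(t))\le0&\forall t\in[T_b,T_e]\\
\qquad u(t)\in\mathcal U,\quad y(t)\in S(t,x(t))&\text{a.e. }t\in[T_b,T_e].
\end{array}\right.\tag{P}
$$

Here $x(t)\in\mathbb R^n$, $\mathcal U\subset\mathbb R^m$ and $C\subset\mathbb R^n$. We write $z=(t,x)\in\mathbb R^k$, where $k=1+n$. The set $S(z)\subset\mathbb R^d$ consists of the vectors $y\in K(z,y)$ such that

$$
\langle F(z,y),y-w\rangle\le0\quad\text{for all }w\in K(z,y):=\{w\in\mathbb R^d:G(z,y,w)\le0\}.\tag{QVI}
$$

A follower acting at the final time can be added by appending its variable to the state and putting its solution graph into $C$.

Our first result is that the regularity needed for a maximum principle does not have to be assumed. For every bounded subanalytic solution graph, the space of the variable $z$ has a finite stratification along which Lipschitz flows carry all responses at bounded speed (Theorem 3.3).

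Our main result, Theorem 5.1, is a maximum principle whose adjoint is bounded and obeys the adjoint equation along these flows. It needs no constraint qualification, calmness or semicontinuity for the follower. It does need convex velocity sets for the leader, a non-glancing condition, and transversality of the state and terminal constraints to the strata. The non-glancing condition holds, whatever the singularities of an autonomous follower, if the leader can move the observed coordinates in every direction (Remark 3.5).

Theorem 3.3 builds on the Lipschitz stratifications of Mostowski [18] and Parusiński [19, 20]. For single-valued maps it is close to the derivative estimates used in [20]. The insertion of pauses in Section 4 is the change of time of Dubovitskii and Milyutin [11]. The non-glancing condition is a relative of the normal controllability of [2]. Propagating only tangential momenta is an idea familiar from boundary value problems [17].

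Section 2 collects the tools. Section 3 states the hypotheses and constructs the stratification. Section 4 turns linearized variations into exact trajectories. Section 5 proves the maximum principle and gives the examples, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Basic tools

We denote closed Euclidean unit balls by $\mathbb B$. A *tent* of $C$ at $\bar x\in C$, in the sense of Boltyanskii, is a convex cone $\mathcal T\ni0$ for which there are $\delta>0$ and a continuous map $\psi:\mathcal T\cap\delta\mathbb B\to C$ with $\psi(h)=\bar x+h+o(|h|)$. Its polar is $\mathcal T^\circ=\{\zeta:\langle\zeta,h\rangle\le0\ \ \forall h\in\mathcal T\}$.

*Subanalytic* always means globally subanalytic [10]. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is stable under products, Boolean operations, projections and closure. Every nonempty subanalytic set $A$ is a finite disjoint union of subanalytic manifolds, and $\dim(\operatorname{cl}A\setminus A)<\dim A$.

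Manifolds are embedded and of class $C^2$. A *stratification* is a finite partition into subanalytic manifolds, called strata. It is *compatible* with a set if that set is a union of strata. For a stratification $\mathcal M$, we write $T_z\mathcal M$ and $T_z^\perp\mathcal M$ for the tangent and normal spaces of the stratum through $z$.

A vector field *preserves* a set if each integral curve lies in that set or in its complement. A field is *stratified* if it is Lipschitz and its restriction to each stratum is a $C^1$ tangent field. On an open set, a stratified field preserves every stratum. Indeed, by uniqueness of solutions, the stratum visited by an integral curve is locally constant in time.

**Lemma 2.1.** *Let $E$ be a subanalytic manifold and let $A\subset E$ be subanalytic. There are linear subspaces $L_A(q)\subset T_qE$, depending only on the germs of $E$ and $A$ at $q\in E$, such that a locally Lipschitz tangent field $W$ preserves $A$ if and only if $W(q)\in L_A(q)$ for all $q$. For an open interval $I$, we have $L_{A\times I}(q,\rho)=L_A(q)\times\mathbb R$.*

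*Proof.* Take closures in $E$, and put $A_0=A$ and $A_{i+1}=\operatorname{cl}A_i\setminus A_i$. The dimensions decrease, so $A$ is a finite Boolean combination of the sets $\operatorname{cl}A_i$. By continuous dependence on initial data, a field that preserves a set preserves its closure. Hence $W$ preserves $A$ exactly when it preserves every $\operatorname{cl}A_i$.

A locally Lipschitz field preserves a closed set if and only if it is orthogonal to all Fréchet normals of that set. Necessity is immediate, and sufficiency is Bony's theorem [5], applied in charts. So let $L_A(q)$ consist of the tangent vectors orthogonal to the Fréchet normals at $q$ of all sets $\operatorname{cl}A_i$ containing $q$. Locality and the product formula follow from this definition. $\square$

### 2.2. Lipschitz stratifications

The next statement is the existence theorem of [20], expressed through the characterization of Lipschitz stratifications in [19, Proposition 1.5].

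**Theorem 2.2** (Parusiński). *Let $Q$ be a compact subanalytic set, and let finitely many subanalytic subsets be given. There is a filtration $\emptyset=Q^{-1}\subset Q^0\subset\dots\subset Q^{\dim Q}=Q$ by closed subanalytic sets with the following properties.*

1. *Each $Q^j\setminus Q^{j-1}$ is empty or a $j$-dimensional manifold. The components of these manifolds form a stratification compatible with the given subsets.*
2. *If $Q^{j-1}\subset Q'\subset Q^j$ and $Q'$ is compact, every Lipschitz field on $Q'$ tangent to the strata extends to such a field on $Q^j$.*

We need fields that are also differentiable on the strata.

**Lemma 2.3.** *For such a stratification, every tangent vector to a stratum is a value of a stratified field on $Q$.*

*Proof.* We first smooth a Lipschitz field $v$ on $Q^j$, tangent to the strata, on the manifold $M=Q^j\setminus Q^{j-1}$. Extend $v$ to the ambient space, with Lipschitz constant $L$. Let $\Pi(q)$ be the orthogonal projection onto $T_qM$. The function

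$$
\lambda(q)=\sup_{q'\in M\setminus\{q\}}\frac{\|\Pi(q)-\Pi(q')\|}{|q-q'|}
$$

is locally bounded on $M$, and $M$ is closed in the complement $O$ of $Q^{j-1}$.

Take a locally finite smooth partition of unity $(\theta_i)$ on $O$ with compact supports, and mollifications $v_i$ of $v$. Put $e=\sum_i\theta_i(v_i-v)$. If the mollifications are fine enough, then

$$
\|\nabla e\|\le2L+1\ \text{ a.e. in }O,\qquad |e|\le\operatorname{dist}(\cdot,Q^{j-1}),\qquad\lambda|e|\le1\ \text{ on }M.
$$

We can also make $e$ as small as we wish at a prescribed point. Extended by zero, $e$ is globally Lipschitz. For $q,q'\in M$,

$$
|\Pi(q)e(q)-\Pi(q')e(q')|\le|e(q)-e(q')|+|q-q'|.
$$

Thus $\Pi e$, extended by zero to $Q^{j-1}$, is Lipschitz on $Q^j$. The field $v+\Pi e$ agrees with $v$ on $Q^{j-1}$. On $M$ it equals $\Pi\sum_i\theta_iv_i$, which is tangent and $C^1$.

Now let $q\in Q^j\setminus Q^{j-1}$ and let $w$ be tangent at $q$. Start from the field equal to $0$ on $Q^{j-1}$ and to $w$ at $q$. Alternately extend and smooth it on $Q^j,Q^{j+1},\dots$. We obtain a stratified field whose value at $q$ is arbitrarily close to $w$. The values at $q$ of stratified fields form a linear space, so they include $w$. $\square$

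## 3. STRATIFIED REFORMULATION OF (P)

A feasible process $(x,u,y)$ has $x\in\mathcal W:=W^{1,1}([T_b,T_e],\mathbb R^n)$, has $u$ and $y$ measurable, and satisfies the constraints of (P).

**Definition 3.1.** A feasible process $(\bar x,\bar u,\bar y)$ is a *$\mathcal W$-local optimal solution* if $f(x_e)\ge f(\bar x_e)$ for all feasible processes with $\|x-\bar x\|_{\mathcal W}$ sufficiently small.

Fix such a solution, and put $\bar z(t)=(t,\bar x(t))$ and $\Phi=(1,\phi)$. Our first two hypotheses are as follows.

- **$(\mathcal A_1)$ For the leader:** $f$ and $g$ are $C^1$, and $\mathcal U$ is compact. The maps $\phi$, $\nabla_z\phi$ and $\nabla_y\phi$ are continuous on $\mathbb R^k\times\mathcal U\times\mathbb R^d$. Every set $\phi(z,\mathcal U,y)$ is convex.
- **$(\mathcal A_2)$ For the follower:** $\operatorname{gph}S$ is subanalytic, and $\bar y$ is essentially bounded.

The graph of $S$ is subanalytic whenever $F$ and $G$ are, because it is obtained from their graphs by Boolean operations and projections. It need not be closed. No other property of (QVI) is used, so $S$ may be any set-valued map satisfying $(\mathcal A_2)$.

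Choose bounded open boxes $\Omega\supset\bar z([T_b,T_e])$ and $B\subset\mathbb R^d$, with the essential range of $\bar y$ contained in $B$. Choose a subanalytic set

$$
\Gamma\subset\operatorname{gph}S\cap(\Omega\times B)\quad\text{with}\quad(\bar z(t),\bar y(t))\in\Gamma\ \text{ a.e.}
$$

Usually $\Gamma$ is the whole intersection. We replace the lower level by the single-level constraint $(z(t),y(t))\in\Gamma$, and describe this constraint by the flows that preserve it.

**Definition 3.2.** Let $\mathcal M$ be a stratification of $\Omega$. A *transport field* is a pair $V=(X,Y)$ such that:

1. $X:\Omega\to\mathbb R^k$ is a stratified field;
2. $Y:\Omega\times B\to\mathbb R^d$ is bounded;
3. for each $M\in\mathcal M$, the field $(X(z),Y(z,y))$ is locally Lipschitz on $M\times B$ and preserves $\Gamma\cap(M\times B)$.

The stratification is *adapted* to $\Gamma$ if, for every $z\in\Omega$, every vector of $T_z\mathcal M$ equals $X(z)$ for some transport field.

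By Lemma 2.1, transport fields form a vector space. The Lipschitz constant of $X$ and the bound on $Y$ are uniform across the strata, although the responses may have unbounded derivatives near the boundary of a stratum.

**Theorem 3.3.** *Let $\Omega$ and $B$ be bounded open boxes. Every subanalytic set $\Gamma\subset\Omega\times B$ admits an adapted stratification.*

The idea is to shrink the fibres by a factor $\rho$. A Lipschitz field varies by $O(\rho)$ across a shrunken fibre, and this becomes a bounded speed when the fibre is scaled back.

For a subanalytic manifold $E\subset\Omega$, put $\Gamma_E=\Gamma\cap(E\times B)$. Let $L_E(z,y)\subset T_zE\times\mathbb R^d$ be the space given by Lemma 2.1 for $\Gamma_E\subset E\times B$.

**Lemma 3.4.** *Let $\mathcal E$ be a finite family of subanalytic manifolds in $\Omega$. There is a stratification $\mathcal M$ of $\Omega$, compatible with them, such that every tangent vector to a stratum is a value of a stratified field $X$ with the following property. There are a constant $c$ and a locally Lipschitz map $(\tilde X,\tilde Y):\Omega\times B\times(0,1)\to\mathbb R^k\times\mathbb R^d$ satisfying*

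$$
|\tilde X(z,y,\rho)-X(z)|\le c\rho,\qquad|\tilde Y(z,y,\rho)|\le c,\tag{1}
$$

$$
(\tilde X,\tilde Y)(z,y,\rho)\in L_E(z,y)\quad\text{whenever }z\in E\in\mathcal E.\tag{2}
$$

*Proof.* The map $h(z,y,\rho)=(z,\rho y,\rho)$ is a diffeomorphism of $\Omega\times B\times(0,1)$ onto its image. Let $Q$ be a closed ball whose interior contains the closure of this image. Apply Theorem 2.2 to $Q$ and the subsets

$$
\Omega\times\{0\},\qquad E\times\{0\},\qquad h(E\times B\times(0,1)),\qquad h(\Gamma_E\times(0,1))\qquad(E\in\mathcal E),
$$

where $0\in\mathbb R^{d+1}$. The strata in $\Omega\times\{0\}$ define $\mathcal M$.

Let $W=(W_1,W_2,W_3)$ be a stratified field on $Q$, and put $X(z)=W_1(z,0,0)$. By Lemma 2.3, these fields $X$ take all tangent values. Tangency also gives $W_2(z,0,0)=0$ and $W_3(z,0,0)=0$.

The pullback of $W$ by $h$ is $(\tilde X,\tilde Y,W_3\circ h)$, where

$$
\tilde X=W_1\circ h,\qquad\tilde Y=\frac{W_2\circ h-(W_3\circ h)\,y}{\rho}.
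$$

Since $W$ is Lipschitz and $B$ is bounded, (1) follows. The field $W$ preserves the strata. Hence its pullback is tangent to $E\times B\times(0,1)$ and preserves $\Gamma_E\times(0,1)$. The product formula in Lemma 2.1 gives (2). $\square$

*Proof of Theorem 3.3.* The field $\tilde X$ still depends on $y$. We remove this dependence in two steps.

**Step 1: lifts without a uniform bound.** A *lift* over a subanalytic manifold $E\subset\Omega$ is a locally Lipschitz matrix function $\Lambda$ on $E\times B$ such that $\sup_{y\in B}\|\Lambda(z,y)\|$ is locally bounded in $z$ and

$$
(w,\Lambda(z,y)w)\in L_E(z,y)\quad\text{for all }w\in T_zE.
$$

We claim that $\Omega$ has a stratification $\mathcal E$ with a lift over each stratum. By induction on dimension, it suffices to treat a subanalytic manifold $E$ of dimension $j$ up to a closed subanalytic subset of smaller dimension. For $j=0$, take $\Lambda=0$.

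For $j>0$, apply Lemma 3.4 to $\{E\}$, and let $E'$ be the union of the $j$-dimensional strata in $E$. This set is open in $E$, and $\dim(E\setminus E')<j$. Given $z_0\in E'$, choose fields $X_1,\dots,X_j$ from that lemma which form a basis of $T_{z_0}E$ at $z_0$.

Fix a small $\rho$, and let $U_1$ and $U_2$ be the matrices with columns $\tilde X_i(z,y,\rho)$ and $\tilde Y_i(z,y,\rho)$. By (1) and (2), for $z\in E$ near $z_0$ and all $y\in B$, the columns of $U_1$ form a basis of $T_zE$, with least singular value bounded away from zero. Therefore $U_2(U_1^\top U_1)^{-1}U_1^\top$ is a lift near $z_0$. The spaces $L_E$ are linear, so a partition of unity on $E'$ patches these lifts. This proves the claim.

**Step 2: bounded transport.** Apply Lemma 3.4 to $\mathcal E$, obtaining $\mathcal M$, and let $X,\tilde X,\tilde Y$ be as in that lemma. On each $E\in\mathcal E$, with lift $\Lambda$, choose a $C^1$ function $\rho:E\to(0,1)$ such that $\rho(z)\sup_y\|\Lambda(z,y)\|\le1$. For $z\in E$, define

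$$
Y(z,y)=\tilde Y(z,y,\rho(z))+\Lambda(z,y)\big(X(z)-\tilde X(z,y,\rho(z))\big).
$$

By (1), $|Y|\le2c$. Both $X(z)$ and $\tilde X$ lie in $T_zE$, so $(X,Y)$ is a sum of two elements of $L_E(z,y)$. It is locally Lipschitz on $E\times B$, and by Lemma 2.1 it preserves $\Gamma_E$. Every stratum of $\mathcal M$ lies in some $E$, so $(X,Y)$ is a transport field. The fields $X$ take all tangent values, and therefore $\mathcal M$ is adapted. $\square$

From now on, $\mathcal M$ is any adapted stratification and $\mathcal T$ is any tent of $C$ at $\bar x_e$. Put $\bar z_e=\bar z(T_e)$. The remaining hypotheses are as follows.

- **$(\mathcal A_3)$ Non-glancing:** for every $t_0\in[T_b,T_e]$ there is $\delta>0$ such that, for almost every $t$ with $|t-t_0|<\delta$ and every unit vector $\nu\in T^\perp_{\bar z(t_0)}\mathcal M$,
$$
|\langle\nu,\dot{\bar z}(t)\rangle|+\max_{u\in\mathcal U}\langle\nu,\Phi(\bar z(t),u,\bar y(t))-\dot{\bar z}(t)\rangle\ge\delta.\tag{3}
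$$
- **$(\mathcal A_4)$ For the state and terminal constraints:** $g(T_b,x_b)<0$, and $\nabla g(\bar z(t))\notin T^\perp_{\bar z(t)}\mathcal M$ whenever $g(\bar z(t))=0$. Moreover, the relations
$$
\beta\ge0,\quad\beta g(\bar z_e)=0,\quad\zeta\in\mathbb R\times\mathcal T^\circ,\quad\beta\nabla g(\bar z_e)+\zeta\in T^\perp_{\bar z_e}\mathcal M
$$
imply $\beta=0$ and $\zeta=0$.

**Remark 3.5.** Hypothesis $(\mathcal A_3)$ is void on open strata, and it holds at uniformly transversal crossings of hypersurfaces. The left side of (3) is at least $\max_u\langle\nu,\Phi\rangle$, so it also holds where the leader can push uniformly in all normal directions.

It can often be checked without computing $\mathcal M$. Suppose that $S$ depends only on $\hat x=(x_1,\dots,x_l)$ and that $\Gamma=\operatorname{gph}S\cap(\Omega\times B)$. Apply Theorem 3.3 in the variable $\hat x$, and take the product with the other coordinates. This gives an adapted stratification whose normals have only $\hat x$-components. Then $(\mathcal A_3)$ holds as soon as the projections of the sets $\phi(\bar z(t),\mathcal U,\bar y(t))$ to $\mathbb R^l$ contain a fixed ball about the origin. If also $C=\mathcal T=\mathbb R^n$ and $g$ is inactive, $(\mathcal A_4)$ holds too.

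To obtain sign conditions, we also use one-sided fields. An *inward field* is a Lipschitz field $(X(z),Y(z,y))$ on $\Omega\times B$ such that $X$ is $C^1$, $X(T_b,x_b)=0$, and integral curves that start in $\Gamma$ remain in $\Gamma$ in forward time.

For a transport or inward field $V=(X,Y)$, define

$$
A_V=\frac{d}{dt}X(\bar z)-\nabla_z\Phi(\bar z,\bar u,\bar y)X(\bar z)-\nabla_y\Phi(\bar z,\bar u,\bar y)Y(\bar z,\bar y).\tag{4}
$$

This function is bounded and measurable. It is the first-order error in the state equation caused by moving the process along $V$.

## 4. EXACT REALIZATION OF VARIATIONS

Throughout this section, $(\mathcal A_1)$–$(\mathcal A_3)$ hold.

**Definition 4.1.** A pair $(t,y)$ with $T_b<t<T_e$ and $(\bar z(t),y)\in\Gamma$ is *steerable* if $\max_u\langle\nu,\Phi(\bar z(t),u,y)\rangle>0$ for every nonzero $\nu\in T^\perp_{\bar z(t)}\mathcal M$.

Over an open stratum every such pair is steerable.

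Fix finitely many steerable pairs $(t_j,y_j)$. For each of them, insert at $t_j$ a *pause* of unit length. During the pause, $\bar z$ is frozen, the response is $y_j$, and the control is a fixed element of $\mathcal U$. This gives a parameter interval $J=[0,\ell]$. Its part $J_0$ outside the pauses is identified with $[T_b,T_e]$.

We keep the notation $\bar z,\bar u,\bar y$ for the resulting functions of $s\in J$, and use primes for derivatives in $s$. Then $\bar z'=\bar\rho\,\Phi(\bar z,\bar u,\bar y)$, where $\bar\rho$ is the indicator of $J_0$. We set $A_V=0$ on the pauses. Define the compact convex sets

$$
D(z,y)=\{\rho\Phi(z,u,y):0\le\rho\le2,\ u\in\mathcal U\},\qquad\bar D(s)=D(\bar z(s),\bar y(s))-\bar z'(s).
$$

For transport fields $V_1,\dots,V_N$, let $\mathbf X(s)$ be the matrix with columns $X_i(\bar z(s))$.

**Lemma 4.2.** *There are $r>0$ and finitely many transport fields such that*

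$$
r\mathbb B\subset\bar D(s)-\mathbf X(s)\mathbb B\quad\text{for a.e. }s\in J.\tag{5}
$$

*On $J_0$, this inclusion holds with a constant $r_0$ and fields $V_1,\dots,V_{N_0}$ that do not depend on the pauses.*

*Proof.* Let $\sigma_s\ge0$ be the support function of $\bar D(s)$. Inclusion (5) means that

$$
\sigma_s(\nu)+|\mathbf X(s)^\top\nu|\ge r|\nu|\quad\text{for all }\nu.\tag{6}
$$

This inequality persists when fields are added.

On $J_0$, put $c=\langle\nu,\bar z'(s)\rangle$, and let $h\ge0$ be the maximum in (3). Then

$$
\sigma_s(\nu)=\max\{-c,\,c+2h\}\ge(|c|+h)/2.
$$

Fix $t_0$ and choose fields that span $T_{\bar z(t_0)}\mathcal M$. Suppose that the left side of (6) tends to zero along unit vectors $\nu_i\to\nu$ and times $t_i\to t_0$ outside the exceptional null set. Then $\nu\in T^\perp_{\bar z(t_0)}\mathcal M$. The functions $\sigma_s$ are uniformly Lipschitz, so $\sigma_{t_i}(\nu)\to0$, contrary to (3). Thus (6) holds almost everywhere near $t_0$, and compactness gives the assertion on $J_0$.

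On the $j$-th pause, add fields that span $T_{\bar z(t_j)}\mathcal M$. Steerability then makes the left side of (6) positive on the unit sphere. $\square$

Fix transport fields $V_1,\dots,V_N$ satisfying (5), and inward fields $V_{N+1},\dots,V_{N+L}$. Let $\mathbf A(s)$ be the matrix with columns $A_{V_i}(s)$, $i\le N+L$.

A *variation* is a function $\alpha(s)=(a(s),c)$, where $a:J\to\mathbb R^N$ is Lipschitz, $a(0)=0$, and $c\in\mathbb R^L_+$ is constant. Put

$$
\xi_\alpha=\sum_{i=1}^{N+L}\alpha_iX_i(\bar z),\qquad\delta_\alpha=\mathbf Xa'+\mathbf A\alpha.
$$

The variation is *admissible* if $\delta_\alpha$ belongs to the convex cone

$$
\mathcal C=\{\gamma\in L^\infty(J,\mathbb R^k):\text{ for some }\kappa>0,\ \gamma(s)\in\kappa\bar D(s)\text{ a.e.}\}.
$$

**Lemma 4.3.** *There is a constant $c_1$ such that, for every $e\in L^\infty(J,\mathbb R^k)$, some variation $\alpha$ satisfies $\delta_\alpha+e\in\mathcal C$ and $\|\alpha\|_\infty\le c_1\|e\|_{L^1}$.*

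*Proof.* Put $e_0=e$. Given $e_i$, use (5) to select a measurable $b_i$ with

$$
|b_i|\le|e_i|/r,\qquad e_i+\mathbf Xb_i\in(|e_i|/r)\bar D.
$$

Set $a_i(s)=\int_0^sb_i$ and $e_{i+1}=\mathbf A(a_i,0)$. Then $|a_{i+1}(s)|\le r^{-1}\int_0^s\|\mathbf A\||a_i|$, and so

$$
\sum_i\|a_i\|_\infty\le r^{-1}\|e\|_{L^1}\exp\Big(r^{-1}\int_J\|\mathbf A\|\Big).
$$

The series $\sum\|e_i\|_\infty$ and $\sum\|b_i\|_\infty$ therefore converge. For $\alpha=(\sum a_i,0)$ we have $\delta_\alpha+e=\sum(e_i+\mathbf Xb_i)$. This lies in $\mathcal C$, because $\bar D(s)$ is closed, convex and contains zero. $\square$

The next result realizes admissible variations by arcs on which both the dynamics and the follower's constraint hold exactly. The map $\Xi$ will be used to meet the terminal constraint.

**Theorem 4.4.** *Let $\alpha^0,\dots,\alpha^k$ be admissible variations. For $\theta$ in the standard simplex $\Delta\subset\mathbb R^{k+1}$, put $\alpha^\theta=(a^\theta,c^\theta)=\sum\theta_i\alpha^i$. For every small $\varepsilon>0$ and every continuous $\Xi:\Delta\times\mathbb R^k\to\Delta$, there are $\theta\in\Delta$, a Lipschitz arc $z$ and a measurable function $y$ on $J$ such that*

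$$
z(0)=\bar z(0),\qquad(z,y)\in\Gamma\ \text{ and }\ z'\in D(z,y)\ \text{ a.e.},\qquad\theta=\Xi(\theta,z(\ell)),
$$

$$
\|z'-\bar z'\|_\infty=O(\varepsilon),\qquad\|z-\bar z-\varepsilon\xi_{\alpha^\theta}\|_\infty=o(\varepsilon).\tag{7}
$$

*The range of $\varepsilon$ and the estimates do not depend on $\Xi$.*

*Proof.* **Step 1: the deformation.** For a small vector $\alpha=(a,c)\in\mathbb R^N\times\mathbb R^L_+$, let $\Theta_\alpha$ be the time-one flow of $\sum a_iV_i$, followed by the flows of $V_{N+1},\dots,V_{N+L}$ for the times $c_1,\dots,c_L$.

The first flow cannot leave $M\times B$ through the boundary of a stratum $M$, because stratified fields preserve strata. All the fields are bounded. Hence $\Theta_\alpha$ is defined on any given compact subset of $\Omega\times B$ for uniformly small $\alpha$. It maps points of $\Gamma$ into $\Gamma$ and moves them by $O(|\alpha|)$. For fixed $(z,y)$, it is continuous in $\alpha$, and

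$$
\Theta_\alpha(z,y)=(z,y)+\sum\alpha_iV_i(z,y)+o(|\alpha|).\tag{8}
$$

The first component $Z(\alpha,z)$ of $\Theta_\alpha$ does not depend on $y$. It is jointly Lipschitz, and it is $C^1$ when $z$ is restricted to a stratum. Gronwall's inequality and the variational equations on the strata give

$$
Z=z+\sum\alpha_iX_i(z)+O(|\alpha|^2),\quad\partial_{a_i}Z=X_i(z)+O(|\alpha|),\quad\partial_zZ\,w=w+O(|\alpha||w|)\tag{9}
$$

for $w\in T_z\mathcal M$. These estimates are uniform, since they involve only the bounds and Lipschitz constants of the $X_i$. For fixed $z$ and $w$, continuity of $dX_i$ on the stratum also gives

$$
\partial_zZ\,w=w+\sum\alpha_i\,dX_i(z)w+o(|\alpha|).\tag{10}
$$

Almost every $s$ is a density point of the set of parameters at which $\bar z$ lies in the same stratum as $\bar z(s)$. Taking difference quotients within this set shows that, almost everywhere, $\bar z'\in T_{\bar z}\mathcal M$ and $(X_i\circ\bar z)'=dX_i(\bar z)\bar z'$. In the same way, for a small variation $\alpha(\cdot)$,

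$$
\frac d{ds}Z(\alpha(s),\bar z(s))=\partial_zZ\,\bar z'(s)+\partial_aZ\,a'(s)\quad\text{a.e.}\tag{11}
$$

**Step 2: the residual.** By measurable selection, there are a common $\kappa>0$ and measurable $\rho_i(s)\in[0,2]$, $u_i(s)\in\mathcal U$ such that

$$
\delta_{\alpha^i}=\kappa\big(\rho_i\Phi(\bar z,u_i,\bar y)-\bar z'\big).
$$

For $s\in J$, $\theta\in\Delta$ and a small $e\in\mathbb R^N$, put

$$
\alpha=\varepsilon\alpha^\theta(s)+(e,0),\qquad(z,y)=\Theta_\alpha(\bar z(s),\bar y(s)).\tag{12}
$$

Define a target velocity $W$ and a residual $R$ by

$$
W=(1-\varepsilon\kappa)\bar\rho\,\Phi(z,\bar u,y)+\varepsilon\kappa\sum\theta_i\rho_i\Phi(z,u_i,y),\qquad R=\partial_zZ\,\bar z'+\varepsilon\,\partial_aZ\,(a^\theta)'-W.
$$

By convexity, $W\in D(z,y)$. Both $W$ and $R$ are measurable in $s$ and continuous in $(\theta,e)$. By (9), there is a constant $c_2$ such that

$$
2|R|/r\le c_2(\varepsilon+|e|).\tag{13}
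$$

Restrict $e$ to $|e|\le\varepsilon\exp(c_2\ell)$. For almost every fixed $s$, the expansions (8)–(10) give

$$
R=\mathbf A\alpha+\varepsilon\mathbf X(a^\theta)'-\varepsilon\delta_{\alpha^\theta}+o(\varepsilon)=\mathbf A(e,0)+o(\varepsilon).
$$

Together with (13), this yields

$$
|R|\le\|\mathbf A\|_\infty|e|+\varepsilon\,\eta_\varepsilon(s),\tag{14}
$$

where the measurable functions $\eta_\varepsilon$ are independent of $(\theta,e)$, uniformly bounded, and tend to zero almost everywhere.

For small $\varepsilon$, comparing support functions with (5) shows that

$$
(r/2)\mathbb B\subset D(z,y)-W-\partial_aZ\,\mathbb B.
$$

Scale this inclusion by $2|R|/r\le1$ and use $0\in D(z,y)-W$. It follows that the set

$$
\mathcal F(s,\theta,e)=\{b\in\mathbb R^N:|b|\le2|R|/r,\ \ W+R+\partial_aZ\,b\in D(z,y)\}
$$

is nonempty. It is also compact and convex, it is measurable in $s$, and its graph in $(\theta,e)$ is closed.

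**Step 3: the fixed point.** Let $\mathcal K$ be the set of Lipschitz functions $e:J\to\mathbb R^N$ with $e(0)=0$ and $|e'(s)|\le c_2\varepsilon\exp(c_2s)$ a.e. It is convex and compact in the uniform norm. For $(\theta,e)\in\Delta\times\mathcal K$, define $(z(s),y(s))$ by (12) with $e=e(s)$. Assign to $(\theta,e)$ the set

$$
\{\Xi(\theta,z(\ell))\}\times\Big\{s\mapsto\int_0^sb\ :\ b\text{ measurable},\ b(s)\in\mathcal F(s,\theta,e(s))\text{ a.e.}\Big\}.
$$

This set is nonempty and convex, and by (13) it lies in $\Delta\times\mathcal K$. The assignment has a closed graph, by weak compactness in $L^2$ and Mazur's lemma. The Kakutani–Fan–Glicksberg theorem therefore gives a fixed point $(\theta,e)$.

By (11), $z'=W+R+\partial_aZ\,e'\in D(z,y)$. By (14) and Gronwall's inequality,

$$
\|e\|_\infty=O(\varepsilon\|\eta_\varepsilon\|_{L^1})=o(\varepsilon).
$$

Since also $\|e'\|_\infty=O(\varepsilon)$, the estimates (7) follow from (9). $\square$

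## 5. NECESSARY OPTIMALITY CONDITIONS

Given $\omega\in\mathbb R^k$, a finite measure $\mu$ and a bounded measurable function $P$ on $[T_b,T_e]$, associate with each transport or inward field $V=(X,Y)$ the function

$$
m_V(t)=-\langle\omega,X(\bar z_e)\rangle-\int_t^{T_e}\langle P,A_V\rangle\,ds-\int_{[t,T_e]}\langle\nabla g(\bar z),X(\bar z)\rangle\,d\mu.\tag{15}
$$

**Theorem 5.1.** *Let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local optimal solution of (P). Assume $(\mathcal A_1)$–$(\mathcal A_4)$ for an adapted stratification $\mathcal M$ and a tent $\mathcal T$. Then there are $\tau\ge0$, $\omega=(\omega_0,\omega_x)\in\mathbb R\times\mathbb R^n$, a finite Borel measure $\mu\ge0$, and a bounded measurable function $P=(-H,p):[T_b,T_e]\to\mathbb R\times\mathbb R^n$ satisfying:*

*(i) the non-triviality condition:*
$$\tau+\|p\|_{L^\infty}>0;$$

*(ii) the adjoint equation: for every transport field $V=(X,Y)$ and every $t\in(T_b,T_e]$,*
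$$\langle P(t),X(\bar z(t))\rangle=m_V(t);$$

*(iii) the Weierstrass–Pontryagin condition: for almost every $t$,*
$$H(t)=\langle p(t),\dot{\bar x}(t)\rangle=\max_{u\in\mathcal U}\langle p(t),\phi(\bar z(t),u,\bar y(t))\rangle;$$

*(iv) the transversality condition:*
$$\omega_x\in\tau\nabla f(\bar x_e)+\mathcal T^\circ;$$

*(v) the support condition:*
$$\operatorname{supp}\mu\subset\{t:g(\bar z(t))=0\};$$

*(vi) the response condition: if $(t,y)$ is steerable, $\mu(\{t\})=0$, $u\in\mathcal U$ and $\Phi(\bar z(t),u,y)\in T_{\bar z(t)}\mathcal M$, then*
$$\langle p(t),\phi(\bar z(t),u,y)\rangle\le H(t);$$

*(vii) the sign condition: $m_V(T_b)\le0$ for every inward field $V$.*

*Proof.* In Steps 1 and 2 we fix finitely many pauses, transport fields and inward fields as in Section 4. We always include $V_1,\dots,V_{N_0}$.

**Step 1: separation.** For a variation $\alpha$, let $\Psi(\alpha)$ be the largest of the numbers

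$$
\langle(0,\nabla f(\bar x_e)),\xi_\alpha(\ell)\rangle\qquad\text{and}\qquad\langle\nabla g(\bar z(s)),\xi_\alpha(s)\rangle\quad\text{with }g(\bar z(s))=0.
$$

Consider the convex cone

$$
\Sigma=\{(\lambda,\ \xi_\alpha(\ell)-(0,h)):\alpha\text{ admissible},\ h\in\mathcal T,\ \lambda\ge\Psi(\alpha)\}.
$$

We claim that $\Sigma\ne\mathbb R^{1+k}$. Otherwise there are admissible $\alpha^i$ and $h^i\in\mathcal T$, $0\le i\le k$, such that $\Psi(\alpha^i)\le-1$ and the points $q^i=\xi_{\alpha^i}(\ell)-(0,h^i)$ are the vertices of a simplex with $0$ in its interior. Write $h^\theta$ and $q^\theta$ for the corresponding convex combinations.

Let $\Xi(\theta,z)$ be the barycentric coordinates of the point of this simplex nearest to

$$
q^\theta-\varepsilon^{-1}\big(z-(T_e,\psi(\varepsilon h^\theta))\big),\tag{16}
$$

where $\psi$ is the map in the definition of the tent. Apply Theorem 4.4. At $z=z(\ell)$, the vector (16) is $o(1)$ by (7), so it lies in the simplex. The equation $\theta=\Xi(\theta,z(\ell))$ then gives

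$$
z(\ell)=(T_e,\psi(\varepsilon h^\theta))\in\{T_e\}\times C.
$$

Write $z'=\rho\Phi(z,u,y)$, with Borel representatives of $\rho,u,y$. The time component $t(s)$ of $z$ is Lipschitz and nondecreasing, and it maps $J$ onto $[T_b,T_e]$. It maps null sets and $\{\rho=0\}$ to null sets. Substituting $s=\min\{s':t(s')=t\}$ therefore gives a process $(x_\varepsilon,u_\varepsilon,y_\varepsilon)$ that satisfies the dynamics, the follower's constraint and both endpoint constraints.

On a neighborhood of the active set in $J$, we have $\langle\nabla g(\bar z),\xi_{\alpha^\theta}\rangle\le-1/2$ for all $\theta$. Outside it, $g(\bar z)$ is bounded above by a negative constant. By (7), the state constraint holds for small $\varepsilon$, and the cost is at most $f(\bar x_e)-\varepsilon+o(\varepsilon)$.

It remains to check closeness in $\mathcal W$. The arcs $x_\varepsilon$ converge uniformly to $\bar x$ and have uniformly bounded derivatives, so $\dot x_\varepsilon\rightharpoonup\dot{\bar x}$ in $L^2$. Moreover,

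$$
\int_{T_b}^{T_e}|\dot x_\varepsilon|^2dt=\int_J\rho\,|\phi(z,u,y)|^2ds\longrightarrow\int_{T_b}^{T_e}|\dot{\bar x}|^2dt
$$

by the first estimate in (7). Hence the convergence is strong in $L^2$, and $x_\varepsilon\to\bar x$ in $\mathcal W$. This contradicts optimality and proves the claim.

Consequently, $\Sigma$ lies in a half-space. There is a nonzero pair $(\lambda_0,\zeta)$, with $\lambda_0\ge0$ and $\zeta\in\mathbb R\times\mathcal T^\circ$, such that

$$
\lambda_0\Psi(\alpha)+\langle\zeta,\xi_\alpha(\ell)\rangle\ge0\quad\text{for all admissible }\alpha.
$$

Apply the minimax theorem on the weak\* compact convex set of pairs $(\tau,\mu)\ge0$ with $\mu$ supported on the active set and $\tau+\mu(J)=\lambda_0$. For one such pair, with $\omega=(0,\tau\nabla f(\bar x_e))+\zeta$, we get

$$
\mathcal L(\alpha):=\langle\omega,\xi_\alpha(\ell)\rangle+\int_J\langle\nabla g(\bar z),\xi_\alpha\rangle\,d\mu\ge0\quad\text{for all admissible }\alpha.\tag{17}
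$$

We normalize so that

$$
\tau+\|\mu\|+|\zeta|=1.\tag{18}
$$

**Step 2: the adjoint.** For $e\in L^\infty(J,\mathbb R^k)$, put

$$
\pi(e)=\inf\{\mathcal L(\alpha):\alpha\text{ is a variation and }\delta_\alpha+e\in\mathcal C\}.
$$

By (17), $\pi(0)=0$. By Lemma 4.3, $\pi(e)\le c\|e\|_{L^1}$ for a constant $c$. Since the variations and $\mathcal C$ are convex cones, $\pi$ is finite and sublinear. The Hahn–Banach theorem gives a linear minorant of $\pi$. It is continuous for the $L^1$ norm, so it is represented by some $P\in L^\infty$. Taking $e=\gamma-\delta_\alpha$, we obtain

$$
\int_J\langle P,\gamma-\delta_\alpha\rangle\le\mathcal L(\alpha)\quad\text{for all }\gamma\in\mathcal C\text{ and all variations }\alpha.\tag{19}
$$

With $\alpha=0$, measurable selection gives $\sigma_s(P(s))=0$ almost everywhere. On $J_0$ this is (iii). On the $j$-th pause it says that

$$
\langle P(s),\Phi(\bar z(t_j),u,y_j)\rangle\le0\quad\text{for all }u\in\mathcal U.\tag{20}
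$$

Next take $\gamma=0$, and let the only nonzero component of $\alpha$ be $a_i=\pm\chi$, where $\chi$ is Lipschitz and $\chi(0)=0$. By Fubini's theorem, (19) gives, for almost every $s\in J$,

$$
\langle P(s),X_i(\bar z(s))\rangle=-\langle\omega,X_i(\bar z_e)\rangle-\int_s^\ell\langle P,A_{V_i}\rangle-\int_{[s,\ell]}\langle\nabla g(\bar z),X_i(\bar z)\rangle\,d\mu.\tag{21}
$$

Now restrict $P$ to $J_0$, and push $\mu$ forward to $[T_b,T_e]$ by collapsing the pauses. Then (21) gives (ii) almost everywhere for the chosen transport fields. Taking $\gamma=0$ and $a=0$ in (19) gives (vii) for the chosen inward fields. Conditions (iii)–(v) hold as well.

Finally, suppose that a chosen transport field satisfies $X(\bar z(t_j))=\Phi(\bar z(t_j),u,y_j)$ for some $u\in\mathcal U$. Since $A_V$ vanishes on the pauses, (20) and (21) yield

$$
m_V(t_j)\le|\langle\nabla g(\bar z(t_j)),X(\bar z(t_j))\rangle|\,\mu(\{t_j\}).\tag{22}
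$$

**Step 3: one multiplier for all fields and responses.** Insert $\nu=P(t)$ in (6) and use (iii). This gives

$$
r_0|P(t)|\le\sum_{i\le N_0}|m_{V_i}(t)|\quad\text{a.e.}
$$

By (15) and Gronwall's inequality,

$$
\|P\|_{L^\infty}\le c_0(|\omega|+\|\mu\|),\tag{23}
$$

where $c_0$ does not depend on the finite choices made above.

Order the finite sets of steerable pairs, transport fields and inward fields by inclusion. For each set, add the fields required by Lemma 4.2 and take multipliers from Step 2. By (18) and (23), a subnet of $(\tau,\zeta,\mu,P)$ converges weak\*.

The measures are nonnegative, so (18) passes to the limit. Conditions (iii)–(v) and (vii) are weak\* closed. So is the almost everywhere form of (ii), as one sees by integrating it against a test function. These conditions therefore hold for all fields.

If the limit measure has no atom at $t$, then along the subnet the masses at $t$ tend to zero and the values $m_V(t)$ converge. Thus (22) gives

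$$
m_V(t)\le0\tag{24}
$$

whenever $(t,y)$ is steerable, $\mu(\{t\})=0$, and $V$ is a transport field with $X(\bar z(t))\in\Phi(\bar z(t),\mathcal U,y)$.

**Step 4: pointwise form and non-triviality.** For a transport field, $m_V$ is left-continuous and equals $\langle P,X(\bar z)\rangle$ almost everywhere. Hence

$$
|m_V(t)|\le\|P\|_{L^\infty}|X(\bar z(t))|\quad\text{for every }t\in(T_b,T_e].
$$

The linear map $V\mapsto m_V(t)$ therefore has the form $\langle P^\sharp(t),X(\bar z(t))\rangle$, for a unique $P^\sharp(t)\in T_{\bar z(t)}\mathcal M$ of norm at most $\|P\|_{L^\infty}$.

Countably many transport fields span all tangent spaces, because the strata are second countable. So $P^\sharp(t)$ is the tangential part of $P(t)$ outside a single null set. Redefine $P=P^\sharp$ on that set. Then (ii) holds for every $t\in(T_b,T_e]$. Condition (vi) follows from (24), since $\mathcal M$ is adapted.

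Suppose that (i) fails. By (iii), $P=0$ almost everywhere, so $m_V=0$ on $(T_b,T_e]$ for every transport field. Hence the measure $\langle\nabla g(\bar z),X(\bar z)\rangle\mu$ vanishes on $(T_b,T_e)$. By $(\mathcal A_4)$, near each active time this density is positive for some transport field, and $T_b$ is not active. Thus $\mu$ is a mass $\beta\ge0$ at $T_e$, with $\beta g(\bar z_e)=0$.

The equations $m_V(T_e)=0$ now give $\beta\nabla g(\bar z_e)+\zeta\in T^\perp_{\bar z_e}\mathcal M$. By $(\mathcal A_4)$, $\beta=0$ and $\zeta=0$. This contradicts (18). $\square$

**Remark 5.2.** The theorem reduces to familiar conditions in regular situations.

(a) Suppose that, on a time interval, $\bar z$ lies in an open stratum and $\bar y=\sigma(\bar z)$ for an isolated $C^1$ branch $\sigma$ of $\Gamma$. Then $Y=\nabla\sigma\,X$ on this branch, and (ii) gives

$$
-dp=(\nabla_x\phi+\nabla_y\phi\,\nabla_x\sigma)^\top p\,dt-\nabla_xg\,d\mu.
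$$

(b) On open strata, (iii) and (vi) maximize the Hamiltonian over all controls and all responses in $\Gamma$.

(c) If $P$ has one-sided essential limits at $t\in(T_b,T_e)$ and $\mu(\{t\})=0$, then its jump belongs to $T^\perp_{\bar z(t)}\mathcal M$. This is the jump condition of hybrid control.

The theorem also yields necessary conditions for differential inclusions without any continuity assumption.

**Corollary 5.3.** *Let $d=n$ and $\phi=y$, so that the dynamics are $\dot x\in S(t,x)$. Let $f$ and $g$ be $C^1$ and let $\operatorname{gph}S$ be subanalytic. Suppose that the sets $S(z)$, $z\in\Omega$, are compact, convex and contained in a fixed compact subset of $B$, and take $\Gamma=\operatorname{gph}S\cap(\Omega\times B)$. Let a $\mathcal W$-local optimal solution satisfy $(\mathcal A_4)$, and $(\mathcal A_3)$ with $\phi(\bar z(t),\mathcal U,\bar y(t))$ replaced by $S(\bar z(t))$. Then there are multipliers satisfying (i), (ii), (iv), (v) and*

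$$
H(t)=\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in S(\bar z(t))}\langle p(t),v\rangle\quad\text{a.e.}
$$

*Proof.* Let $(b_i)_{i\ge1}$ be dense in $B$. Put $\bar y_0=\dot{\bar x}$, and let $\bar y_i(t)$ be the projection of $b_i$ onto $S(\bar z(t))$. As $j\to\infty$, the convex hull of $\bar y_0(t),\dots,\bar y_j(t)$ converges to $S(\bar z(t))$, uniformly for almost all $t$.

Consider (P) with response map $S^{j+1}$, the standard simplex as control set, and dynamics $\sum_{i=0}^ju_iy_i$. By convexity, the process with response $(\bar y_0,\dots,\bar y_j)$ and control $(1,0,\dots,0)$ is locally optimal. Each transport field $(X,Y)$ for $\Gamma$ gives the transport field $(X,Y(z,y_0),\dots,Y(z,y_j))$ for this problem, with the same $A_V$. In particular, $\mathcal M$ remains adapted.

The proof of Lemma 4.2 gives (6) on $J_0$ for the full velocity sets $S(\bar z(t))$. For large $j$, it therefore holds for the $j$-th problem, with the same fields and half the constant. This inequality is the only consequence of $(\mathcal A_3)$ that was used. We obtain multipliers satisfying (18) and (23), with $c_0$ independent of $j$.

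Pass to a weak\* limit as in Step 3 and apply Step 4. In the limit, $\langle p,\bar y_i\rangle\le H=\langle p,\dot{\bar x}\rangle$ almost everywhere for every $i$. Density gives the maximum condition. $\square$

Both examples below use the following data. Let $n=3$, $d=2$, $\hat x=(x_1,x_2)$, $\hat p=(p_1,p_2)$ and

$$
F=-\hat x,\qquad G=(w_1^2-w_2^2)^2+(w_1^3-w_1)^2,\qquad K=\{-1,1\}^2\cup\{0\}.
$$

The follower maximizes $\langle\hat x,y\rangle$ over $K$. Thus $y_i=\operatorname{sign}x_i$ when $x_i\ne0$, and $y=0$ is a response only at $\hat x=0$. Let

$$
T_b=0,\quad x_b=(1,0,0),\quad\dot x_3=|y|^2/2,\quad f=x_3,\quad g\equiv-1,\quad C=\mathcal T=\mathbb R^3.
$$

The cost is at least the time spent with $\hat x\ne0$. Take the whole solution graph over the boxes, and stratify by the signs of $x_1$ and $x_2$. The fields $\partial_t$, $\partial_{x_3}$, $x_1\partial_{x_1}$ and $x_2\partial_{x_2}$, with $Y=0$, are transport fields. They show that this stratification is adapted. Hypothesis $(\mathcal A_4)$ holds.

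**Example 5.4** (An adjoint of infinite variation). Let $T_e=2$, $y^\perp=(-y_2,y_1)$ and

$$
\dot{\hat x}=u_0(y^\perp-y/2)+(u_1,u_2),\qquad\mathcal U=\{u:u_0\ge0,\ u_0+2|u_1|+2|u_2|\le1\}.
$$

While $\hat x\ne0$, we have $\frac d{dt}(|x_1|+|x_2|)=\langle y,\dot{\hat x}\rangle\ge-1$ almost everywhere. Hence the cost is at least $1$.

The control $(1,0,0)$ leads from $(1,0)$ to $(0,1/3)$ and then spirals inward, switching at the times $1-3^{-j}$. It reaches the origin at $t=1$. Continuing with $u=0$ and $y=0$ gives a global solution. All hypotheses hold, with $(\mathcal A_3)$ following as in Remark 3.5.

Consider any multipliers as in Theorem 5.1. By (ii), $p_3=-\tau$, $H$ is constant, and $p_i$ is locally constant where $\bar x_i\ne0$, for $i=1,2$. Condition (iii) on $(1,2)$ gives $H=0$. On the $j$-th arc, with response $y^j$, it gives

$$
\hat p=-\tau y^j+\theta_j\big(2y^j+(y^j)^\perp\big)
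$$

for a scalar $\theta_j$. At each switching, the component of $\hat p$ along the crossed axis is continuous, which yields $\theta_{j+1}=3\theta_j$. Boundedness forces $\theta_j=0$. If $\tau=0$, this and (iii) give $p=0$ almost everywhere, so $\tau>0$. Thus $\hat p=-\tau\bar y$ on $(0,1)$, with infinitely many jumps of size $2\tau$. No adjoint in Theorem 5.1 has bounded variation.

The value function approach also fails here. The follower's gap is $|x_1|+|x_2|-\langle\hat x,y\rangle$. At each of the first $N$ crossings, switch to the next response early, at distance $\varepsilon/2$ from the axis. The gap stays at most $\varepsilon$. At each of these crossings, $|x_1|+|x_2|$ decreases at rate $2$ for a time $\varepsilon$.

The cost becomes $1-N\varepsilon$, and for fixed $N$ the trajectories converge to $\bar x$ in $\mathcal W$ as $\varepsilon\to0$. Since $N$ is arbitrary, no multiple of the gap is a locally exact penalty, even when the gap is measured in $L^\infty$.

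**Example 5.5** (One glancing instant). Let $T_e=5$, let $\mathcal U$ be the unit disc, and let

$$
\dot{\hat x}=(x_2,\,-2y_1-y_2)+(1-|y|^2/2)\,u.
$$

Away from the origin this is the twisting system [15], and the control has no effect. The trajectory crosses the axes transversally and is unique until it reaches the origin, at the time

$$
t^*=\frac{4\sqrt2}{3(1-3^{-1/2})}<5.
$$

Remaining there with $u=0$ and $y=0$ is optimal. All hypotheses hold except $(\mathcal A_3)$ at the single instant $t_0=t^*$.

Suppose that a bounded $P$ satisfies (ii)–(v). As before, $p_3=-\tau$ and $H=0$, so

$$
p_1\bar x_2+p_2\dot{\bar x}_2=\tau\quad\text{a.e. on }(0,t^*).
$$

By (ii), $p_1$ is locally constant where $\bar x_1\ne0$, and $\dot p_2=-p_1$ where $\bar x_2\ne0$.

At a crossing of $x_1=0$, the acceleration $\dot{\bar x}_2$ jumps from $\mp1$ to $\pm3$. Eliminating $p_2$ gives $4\tau=(3p_1^-+p_1^+)\bar x_2$. Letting the crossing time tend to $t^*$ shows that $\tau=0$.

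Hence $\hat p=\theta\,(-\dot{\bar x}_2,\bar x_2)$, with $\theta$ constant on each arc. The number $\theta$ is unchanged at crossings of $x_1=0$ and is tripled at crossings of $x_2=0$. Boundedness gives $\hat p=0$ on $(0,t^*)$, and (iii) gives $\hat p=0$ almost everywhere on $(t^*,5)$. So (i) fails, and Theorem 5.1 is false without $(\mathcal A_3)$.

## 6. CONCLUSION

On bounded sets, the solution map of a subanalytic non-convex QVI can always be transported at bounded speed along the strata of a finite stratification. Under $(\mathcal A_1)$–$(\mathcal A_4)$, this property takes the place of constraint qualifications and partial calmness for the follower, and it yields a nondegenerate maximum principle with arbitrary switching sets. The adjoint is bounded. Its pairings with transport fields have bounded variation, while the full adjoint need not.

We have treated the optimistic problem and have not addressed the existence of solutions. On strata of positive codimension, the response condition compares only steerable responses and tangent velocities. Example 5.5 shows that an extension to glancing trajectories must weaken the conclusion, for instance by allowing unbounded adjoints.
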